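# The Minimax Regret of Graph Filters of Every Order over Expanding Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Online graph filters predict the signal at each node that joins an expanding graph. Existing guarantees fix the filter order and do not say which topologies are hard to learn over. We determine the cost of competing with filters of every order. For any directed expanding graph with $T$ nodes, depth $D$, and normalized weights, the minimax regret over bounded signals equals a white-noise determinant of the graph, up to $O(D\log(D\log T))$. For standard growth models the regret is of order $\log^2T$. We find its exact constant for affine preferential attachment trees, and for uniform attachment trees, where it is $(e^2+1)/4$. When each node averages over $m$ uniform neighbours, the constant does not vanish as $m$ grows: it tends to $5/32$.

**Index Terms—** Graph filters, expanding graphs, online learning, minimax regret.

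## I. Introduction

A graph filter predicts the value at a node by combining shifts of the signal over the topology. Das and Isufi [1], [2] carried this tool to graphs that grow one node at a time. They choose the filter order by grid search and learn the coefficients by online gradient descent. For known attachments, their regret bound is of order $\sqrt T$ at the best step size, and the topology enters it only through a Lipschitz constant.

We ask what it costs to compete with filters of all orders, and which property of the graph sets this cost. The question poses three difficulties: $(i)$ The number of coefficients grows with the graph. $(ii)$ The regressors are shifts of the signal being predicted, so whoever chooses the signal also chooses the design. $(iii)$ Repeated averaging makes the shifts nearly collinear, so counting parameters does not give the answer.

Related work falls into three groups. *Expanding graph methods* include [1], [2] and the reinforcement learning approach in [3]. They give no lower bounds. *Online regression methods* handle arbitrary regressors. The Vovk–Azoury–Warmuth (VAW) forecaster [4], [5] has regret bounded by the log-determinant of the observed design, and [6] relates regret to self-normalized martingales. The VAW bound is the best earlier guarantee we know for our problem, but it can exceed the minimax regret by an unbounded factor. *Universal prediction methods* give matching bounds for time series. The work in [7] treats autoregression of fixed order, which corresponds to a path graph. The work in [8] obtains sharp constants for logistic prediction with infinite memory, under exogenous independent inputs and a prescribed coefficient envelope. Here, the signal is arbitrary, it feeds back into the regressors, and the topology determines which orders matter.

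We make three contributions:

1. We identify a graph invariant that equals the minimax regret up to an explicit error, for every directed expanding graph with normalized weights.
2. We show that the learner need not know the future graph. Knowing the growth law suffices.
3. We evaluate the invariant for uniform and preferential attachment trees. For uniform attachment with $m$ edges, we give bounds that are sharp at $m=1$ and as $m\to\infty$.

Sec. II formulates the problem. Secs. III and IV treat deterministic and stochastic growth, and Sec. V concludes. The appendices contain the proofs.

## II. Problem Formulation

Nodes $v_1,\dots,v_T$ arrive in sequence, and each receives directed edges from earlier nodes. The attachment vector of $v_t$ forms row $t$ of the strictly lower triangular adjacency matrix $A\in\mathbb R^{T\times T}$. An acyclic starting graph can be placed at the front of the sequence. The *depth* $D$ is the least positive integer with $A^{D+1}=0$.

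Throughout, $T\ge8$, $L=\log T$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants.

### A. Filters of Every Order

For a signal $x\in\mathbb R^T$, collect its shifts in
$$Z(x)=[Ax,A^2x,\dots,A^Dx].$$
A filter $h$ predicts $Z_th$ at $v_t$, where $Z_t$ is row $t$ of $Z(x)$. This is the predictor of [1]. It depends only on the first $t$ rows of $A$ and on $x_1,\dots,x_{t-1}$. Higher shifts vanish, so $h\in\mathbb R^D$ covers every order.

**Assumption 1.** Each row of $A$ has $\ell_1$ norm at most one.

**Assumption 2.** The signal satisfies $|x_t|\le1$ and is otherwise arbitrary.

### B. Minimax Regret

At time $t$, the learner sees row $t$ of $A$, predicts $\hat x_t$, and then sees $x_t$. The prediction need not come from a filter. We use the squared loss, without the per-round penalty of [1]. The regret is
$$R_T(h)=\|\hat x-x\|^2-\|Z(x)h-x\|^2 .$$
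For a fixed $H\ge1$, the minimax regret is
$$\mathcal R(A)=\inf_{\text{learners}}\ \sup_{x\in[-1,1]^T}\ \sup_{\|h\|\le H}R_T(h).$$
The learner in this definition may know $A$. Sec. IV removes this knowledge.

**Problem statement:** *Determine $\mathcal R(A)$ from the topology, and find its growth under stochastic attachment models.*

## III. Deterministic Graph Growth

Define
$$\Delta(x)=\det\big(I+Z(x)^\top Z(x)\big),\qquad \Phi(A)=\log\mathbb E\,\Delta(g),\quad g\sim\mathcal N(0,I_T).$$
The VAW forecaster satisfies [4], [5]
$$R_T(h)\le\|h\|^2+\log\Delta(x).\tag{1}$$
We show that the minimax regret is set by the value of $\Delta$ at white noise, even when other signals make $\Delta$ much larger.

Let $P_i(x)$ run over the square minors of $Z(x)$ that are not identically zero, including the empty minor $1$. The Cauchy–Binet formula gives $\Delta=\sum_iP_i^2$. A minor of size $k_i$ is a homogeneous polynomial of degree $k_i$ in at most $D^2$ linear forms of $x$, namely its entries. Let $\Pi_i$ be the orthogonal projection onto the span of these forms, and set
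$$\pi_i=e^{-\Phi(A)}\,\mathbb E P_i(g)^2,\qquad \nu_A=\tfrac12\delta_0+\tfrac12\sum_i\pi_i\,\mathcal N(0,D^{-2}\Pi_i).$$
The $\pi_i$ sum to one. Our learner runs Vovk's aggregating algorithm [4] over filters with an additive offset drawn from $\nu_A$.

> **Algorithm 1: Offset mixture filtering**
>
> Let $y_s(h,u)$ be $Z_sh+u_s$ clipped to $[-1,1]$. For independent $h\sim\mathcal N(0,I)$ and $u\sim\nu_A$, let
> $$M_t=\mathbb E_{h,u}\exp\Big(-\tfrac12\sum_{s\le t}(x_s-y_s(h,u))^2\Big).$$
> At time $t$, evaluate $M_t$ at $x_t=1$ and at $x_t=-1$, obtaining $M_t^+$ and $M_t^-$. Predict $\hat x_t=\frac12\log(M_t^+/M_t^-)$.

**Regret analysis.** The main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every signal and every filter, Algorithm 1 satisfies*
$$R_T(h)\le\Phi(A)+2\|h\|^2+8D\log(2D).\tag{2}$$
*Conversely, for every learner there are a signal and a filter with $\|h\|\le1$ such that*
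$$R_T(h)\ge\Phi(A)-CD\log(DL).\tag{3}$$
*Hence $\mathcal R(A)=\Phi(A)+O(H^2+D\log(DL))$.*

**Proof:** See Appendix A. ∎

The theorem has the following consequences.

- *Depth and rank do not determine the regret.* For the star with unit weights, $\Phi=\log T$. If instead the first $T/2$ nodes have no incoming edges and each later node averages all of them, then $\Phi=\log2$. Both matrices have depth one and rank one.
- *The VAW bound is not minimax.* In the second example, $\max_x\log\Delta(x)=\log(1+T/2)$, whereas (2) is bounded in $T$. A signal with an unusually large determinant is partly predictable, and the offsets exploit this.
- *One probe estimates the regret.* By Lemma 2 and Markov's inequality, a single draw of $\log\Delta(g)$ lies within $CD\log(DL)$ of $\Phi(A)$ with probability at least $1-5/L$.

**Remark 1.** The theorem is informative for shallow graphs. In the models below, the error is $O(L\log L)$ and $\Phi$ is of order $L^2$. We do not claim that Algorithm 1 is computationally efficient.

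## IV. Stochastic Graph Growth

Now $A$ is random, and the learner knows its law but not its future rows. Unlike in the stochastic setting of [1], the current attachment is still seen before the prediction.

**Assumption 3.** Given the earlier rows of $A$, row $t$ is independent of $x_1,\dots,x_{t-1}$.

**Proposition 1.** *Let Assumptions 1–3 hold. At time $t$, run Algorithm 1 with $\nu_A$ replaced by $\nu_t=\mathbb E[\nu_A\mid\text{rows }1,\dots,t]$. Then (2) holds for all $h$ with the extra term $2\log\Lambda$, where $\Lambda>0$ and $\mathbb E\Lambda=1$.*

**Proof:** See Appendix B. ∎

The extra term has nonpositive mean, and it exceeds $2\log(1/\epsilon)$ with probability at most $\epsilon$. Thus the rates below are attained without knowing the future graph.

### A. Attachment with One Edge

Fix $\gamma\in(0,1]$. Each node after $v_1$ picks one parent, with edge weight one. A node with $j$ children is picked with probability proportional to $\gamma+(1-\gamma)j$. Uniform attachment is $\gamma=1$, and the Barabási–Albert tree is $\gamma=1/2$.

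**Theorem 2.** *Let $\alpha_*>\gamma$ solve $1-\gamma+\alpha-\alpha\log(\alpha/\gamma)=0$. Then*
$$\lim_{T\to\infty}\frac{\mathbb E\,\mathcal R(A)}{\log^2T}=c_\gamma:=\frac{\alpha_*^2+2(1-\gamma)\alpha_*+\gamma^2}{4},$$
*and the VAW forecaster attains this constant.*

**Proof:** See Appendix C. ∎

In particular, $c_1=(e^2+1)/4\approx2.097$ and $c_{1/2}\approx1.317$. The shallower Barabási–Albert tree is easier to learn over.

### B. Attachment with Several Edges

Now each node after $v_1$ draws $m$ parents independently and uniformly from the existing nodes. Each draw contributes weight $1/m$. This is a normalized version of the synthetic model in [1], which uses five edges.

**Theorem 3.** *Let $\underline c(m)$ and $\overline c(m)$ be the lower and upper limits of $\mathbb E\,\mathcal R(A)/\log^2T$ as $T\to\infty$. For every $m\ge1$,*
$$\frac5{32}\le\underline c(m)\le\overline c(m)\le\frac{e^2+1}4 .$$
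*Moreover, $\overline c(m)\to5/32$ as $m\to\infty$.*

**Proof:** See Appendix D. ∎

By Theorem 2, the upper end is attained at $m=1$, so neither constant can be improved uniformly in $m$.

The lower end runs against the usual oversmoothing argument. On a tree-like neighbourhood, $k$ shifts reduce the energy of white noise by the factor $m^{-k}$. This suggests that only about $L/\log m$ orders matter and that the constant should vanish. However, all backward walks end at $v_1$, and the walk from $v_t$ takes about $\log t$ steps. High shifts therefore record the age of a node, however many neighbours are averaged.

## V. Conclusion

The cost of competing with all graph filters over a shallow expanding graph is the white-noise determinant $\Phi(A)$. It is of order $\log^2T$ for the growth models studied here, and heavier averaging does not reduce this order. We have not shown that $\underline c(m)=\overline c(m)$ for fixed $m\ge2$. Starting graphs with cycles, hidden attachments, and an efficient version of Algorithm 1 also remain open.

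## Appendix A: Proof of Theorem 1

Write $Z=Z(x)$, $V=I+Z^\top Z$, $\Phi=\Phi(A)$, and $\|a\|_V^2=a^\top Va$. Lemmas 1–3 are in Appendix E.

**The upper bound.** We use the mixability of the squared loss [4]. For a probability measure $Q$ on $[-1,1]$, let $F(x)=\int e^{-(x-y)^2/2}dQ(y)$. Then $\hat x=\frac12\log(F(1)/F(-1))$ satisfies $(\hat x-x)^2\le-2\log F(x)$ for all $|x|\le1$. Therefore
$$(\hat x_t-x_t)^2\le-2\log(M_t/M_{t-1}),\tag{4}$$
and $\|\hat x-x\|^2\le-2\log M_T$. Removing the clipping can only decrease $M_T$.

Fix $h'$ and put $r=x-Zh'$. For $u\sim\mathcal N(0,D^{-2}\Pi_i)$, Gaussian integration gives
$$e^{\|r\|^2/2}\,\mathbb E_ue^{-\|r-u\|^2/2}=(1+D^{-2})^{-\operatorname{rank}(\Pi_i)/2}\exp\frac{\|\Pi_ir\|^2}{2(D^2+1)}\ge(2D)^{-3D}\|\Pi_ir\|^{2k_i}.$$
Here we used $\operatorname{rank}\Pi_i\le D^2$ and $e^y\ge(y/D)^k$ for $y\geq 0$ and $k\le D$. By Lemma 2(a), $\sum_i\pi_i\|\Pi_ir\|^{2k_i}\ge e^{-\Phi}\Delta(r)$. For $u\sim\nu_A$, the AM–GM inequality and Lemma 1 then give
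$$e^{\|r\|^2/2}\,\mathbb E_ue^{-\|r-u\|^2/2}\ge\frac{1+(2D)^{-3D}e^{-\Phi}\Delta(r)}2\ge\frac{(2D)^{-3D/2}e^{-\Phi/2}\Delta(x)^{1/2}}{(1+\|h'\|_1)^D}.$$

Let $\hat h$ minimize $\|x-Zh'\|^2+\|h'\|^2$, with minimum $\ell$. This quadratic equals $\ell+\|h'-\hat h\|_V^2$. Integrating over $h'\sim\mathcal N(0,I)$ produces a factor $\Delta(x)^{-1/2}$, which cancels the determinant above:
$$M_T\ge(2D)^{-3D/2}e^{-(\Phi+\ell)/2}\,\mathbb E(1+\|\tilde h\|_1)^{-D},\qquad\tilde h\sim\mathcal N(\hat h,V^{-1}).$$
We have $1+\mathbb E\|\tilde h\|_1\le1+D+\sqrt D\|\hat h\|\le2D\exp(\|\hat h\|/\sqrt D)$. Jensen's inequality yields
$$\|\hat x-x\|^2\le\ell+\Phi+5D\log(2D)+2\sqrt D\|\hat h\|.$$
For any $h$,
$$\ell\le\|x-Zh\|^2+\|h\|^2-\|h-\hat h\|^2,\qquad2\sqrt D\|\hat h\|\le2D+\|h\|^2+\|h-\hat h\|^2 .$$
Since $2D\le3D\log(2D)$, this proves (2).

**The lower bound.** We follow the standard route through mutual information, used also in [8]. The additional work is to control a design that depends on the filter. Set
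$$\rho=\frac1L,\qquad\tau=\frac{\rho}{2\sqrt L},\qquad\theta=\frac{\tau}{6D^7L},\qquad\beta=\frac{\theta^2}{2D^2L}.$$
Draw $h$ uniformly from $[-\beta/D,\beta/D]^D$. Independently, draw i.i.d. $U_t$ uniform on $[-1,1]$ and $g\sim\mathcal N(0,I_T)$. Let $d_t$ be $\tau g_t$ clipped to $[-\rho,\rho]$, and generate
$$\mu_t=Z_th,\qquad b_t=\operatorname{sign}(U_t+\mu_t),\qquad x_t=(1-\rho)b_t+d_t .$$
Then $|x_t|\le1$ and $|\mu_t|\le\beta$. Given $h$ and the past, $b_t$ has mean $\mu_t$.

*From regret to information.* Let $\bar\mu_t=\mathbb E[\mu_t\mid b_{<t},d_{<t}]$. The filter $(1-\rho)h$ predicts the conditional mean of $x_t$, so every learner has
$$\mathbb ER_T((1-\rho)h)\ge(1-\rho)^2\sum_t\mathbb E(\mu_t-\bar\mu_t)^2 .$$
The relative entropy between signs with means $\mu,\bar\mu\in[-\beta,\beta]$ is at most $(\mu-\bar\mu)^2/(2(1-\beta^2))$. Let $\mathcal I$ be the mutual information between $h$ and $(b,d)$. The chain rule gives
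$$\mathbb ER_T((1-\rho)h)\ge(1-\rho)^2(1-\beta^2)\,2\mathcal I.\tag{5}$$

*From information to the determinant.* Put $\xi=b-\mu$. By Hoeffding's lemma, $\mathbb E\exp(\xi^\top Za-\|Za\|^2/2)\le1$ for each fixed $a$. Integrating over $a\sim\mathcal N(0,I)$, as in the method of mixtures [10], and applying Jensen's inequality gives
$$\mathbb E\|Z^\top\xi\|^2_{V^{-1}}\le\mathbb E\log\Delta(x)\le2DL .$$
The estimate $\check h=V^{-1}Z^\top b$ satisfies $\check h-h=V^{-1}(Z^\top\xi-h)$, so $\mathbb E\|\check h-h\|_V^2\le5DL$. Comparing the posterior with $\mathcal N(\check h,5LV^{-1})$ bounds its expected differential entropy by $\frac D2\log(10\pi eL)-\frac12\mathbb E\log\Delta(x)$. The prior entropy is $D\log(2\beta/D)$. Hence
$$2\mathcal I\ge\mathbb E\log\Delta(x)-CD\log(DL).\tag{6}$$

*From the determinant to white noise.* Let $b^0_t=\operatorname{sign}(U_t)$. The residual is
$$r=x-(1-\rho)Zh=(1-\rho)b^0+d+\zeta,\qquad\zeta=(1-\rho)(b-b^0-\mu).$$
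The $\zeta_t$ are martingale differences with variance at most $2\beta$, so $\mathbb E\zeta\zeta^\top\preceq2\beta I$. Also, $b^0$ is independent of $g$, and $d=\tau g$ except with probability $2/T$. By Lemmas 1 and 2(b),
$$\Delta(x)\ge4^{-D}\Delta(r)\ge4^{-D}\theta^{2D}e^\Phi/8$$
with probability at least $1-4/L-2/T$. Since $\Delta\ge1$ and $\Phi\le3DL$, we get $\mathbb E\log\Delta(x)\ge\Phi-CD\log(DL)$.

Insert this into (6) and (5). The factor in (5) is at least $1-3/L$, so it costs only $O(D)$. This proves (3). ∎

## Appendix B: Proof of Proposition 1

Take $h\sim\mathcal N(0,I_T)$, so that its law does not depend on $D$. Coordinates beyond $D$ have no effect. Write $M_t(\nu)$ for the mixture with offset law $\nu$. By (4), the loss at time $t$ is at most $-2\log(M_t(\nu_t)/M_{t-1}(\nu_t))$. Since $\nu_T=\nu_A$,
$$\|\hat x-x\|^2\le-2\log M_T(\nu_A)+2\log\Lambda,\qquad\Lambda=\prod_{t=1}^T\frac{M_{t-1}(\nu_t)}{M_{t-1}(\nu_{t-1})}.$$
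The functional $M_{t-1}(\cdot)$ is linear and is determined by the history before time $t$. By Assumption 3, $\nu_t$ has conditional mean $\nu_{t-1}$ given that history. Each factor therefore has conditional mean one, and $\mathbb E\Lambda=1$. Appendix A bounds $M_T(\nu_A)$. ∎

## Appendix C: Proof of Theorem 2

Let $\phi(\alpha)=1$ on $[0,\gamma]$ and $\phi(\alpha)=1-\gamma+\alpha-\alpha\log(\alpha/\gamma)$ on $[\gamma,\alpha_*]$. Direct integration gives $\int_0^{\alpha_*}\phi=c_\gamma$.

**The upper bound.** Let $n_k$ count the nodes at depth at least $k$. Entry $(t,k)$ of $Z(x)$ is the signal at the $k$th ancestor of $v_t$, or zero if there is none. By (1) and Hadamard's inequality, VAW has regret at most $H^2+\sum_k\log(1+n_k)$.

For $\lambda\ge1$, let $Y_t=\sum_v(\gamma+(1-\gamma)j_v)\lambda^{\operatorname{depth}(v)}$ in the tree with $t$ nodes, where $j_v$ counts the children of $v$. Then
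$$\mathbb EY_{t+1}=\Big(1+\frac{1-\gamma+\gamma\lambda}{t-1+\gamma}\Big)\mathbb EY_t .$$
Since $n_k\le Y_T/(\gamma\lambda^k)$, we get $\mathbb En_k=O(\lambda^{-k}T^{1-\gamma+\gamma\lambda})$, uniformly for $\lambda\in[1,\alpha_*/\gamma]$. Choose the $\lambda$ in this interval closest to $k/(\gamma L)$. This gives $\mathbb En_k=O(T^{\phi(k/L)})$ for $k\le\alpha_*L$, with geometric decay afterwards. By Jensen's inequality, $\mathbb E\sum_k\log(1+n_k)\le c_\gamma L^2+O(L)$. The same decay shows that $\mathbb E[D\log(DL)]=O(L\log L)$.

**The lower bound.** By Theorem 1, it suffices to bound $\mathbb E\Phi$ from below. Let $\mathcal T_1,\dots,\mathcal T_K$ be disjoint subtrees, each consisting of a node and all its descendants. Let $n'_k$ count the nodes of $\mathcal T_k$ at distance at least $k$ from its root. We claim that
$$e^\Phi\ge\prod_{k\le K}(1+n'_k).\tag{7}$$
Choose a set $S$ of columns and, for each $k\in S$, one of these $n_k'$ nodes as a row. The $k$th ancestor of that node lies in $\mathcal T_k$. Its variable therefore occurs exactly once in the resulting submatrix, in that row and in column $k$. The minor $P$ is multilinear in these $|S|$ variables, and their product $X$ has coefficient $\pm1$. Thus $\mathbb EP(g)^2\ge(\mathbb E[P(g)X(g)])^2=1$. Different choices give different submatrices, which proves (7).

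We use the following result of Sénizergues [9, Thms. 1 and 5, Prop. 3]. Almost surely, the tree with $n$ nodes has height $O(\log n)$. For each fixed $\alpha\in[\gamma,\alpha_*)$, it has $n^{\phi(\alpha)+o(1)}$ nodes at depth $\lfloor\alpha\log n\rfloor$.

Run the growth in continuous time, letting a node with $j$ children give birth at rate $\gamma+(1-\gamma)j$. A tree with $n$ nodes grows at rate $n-1+\gamma$. The time to reach $n$ nodes thus has mean $\log n+O(1)$ and variance $O(1)$.

At size $\lceil L^2\rceil$, the height bound implies that there are at least $K=\lceil\alpha_*L\rceil$ leaves with probability $1-o(1)$. Root the $\mathcal T_k$ at $K$ of these leaves, and set all $n_k'=0$ if there are too few. Each subtree evolves as a fresh copy of the process. For fixed $\epsilon>0$, Chebyshev's inequality shows that any given one reaches size $\lceil T^{1-\epsilon}\rceil$ before the whole tree reaches size $T$, with probability $1-o(1)$.

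Apply the profile result at that size and let $\epsilon\to0$. For each $\alpha\in(0,\alpha_*)$, we obtain
$$\liminf_{T\to\infty}L^{-1}\,\mathbb E\log(1+n'_{\lceil\alpha L\rceil})\ge\phi(\alpha).$$
Fatou's lemma in $\alpha$ and (7) give $\liminf\mathbb E\Phi/L^2\ge c_\gamma$. ∎

## Appendix D: Proof of Theorem 3

Implicit constants here may depend on every fixed parameter, but not on $t$ or $T$. For a probe signal $x$, define
$$f_t(w)=\sum_{k\ge0}[A^kx]_t\,w^k,\qquad\sigma_t=\sum_{s\le t}f_s .$$
Then $f_t$ equals $x_t$ plus $w$ times the average of $f_s$ over the $m$ parents.

We view these functions in $L^2$ of the unit circle with normalized arc length, and write $[f]=ff^*$ for the associated rank-one operator. Put $G_t=\sum_{s\le t}[f_s]$. In the monomial basis, $G_T$ has entries $\langle A^jx,A^kx\rangle$ for $j,k\ge0$.

For positive semidefinite $X$, let $\operatorname{ld}X=\log\det(I+X)$. This function is monotone, concave, subadditive, at most $\operatorname{tr}X$, and nonincreasing under compression. For $c\ge1$, $\operatorname{ld}(cX)\le\operatorname{ld}X+\operatorname{rank}(X)\log c$. We have $\log\Delta(x)\le\operatorname{ld}G_T$. For the unit impulse $x=e_1$, we have $\operatorname{ld}G_T=\log(2\Delta(e_1))$.

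**The bound $(e^2+1)/4$.** Take $x=e_1$. Then $f_t$ is the probability generating function of the length of the backward random walk from $v_t$ to $v_1$. Moreover,
$$\mathbb E[\sigma_{t+1}\mid\text{past}]=(1+w/t)\sigma_t,\qquad\mathbb E\sigma_t=p_t(w):=\prod_{s<t}(1+w/s).\tag{8}$$
The entry $[A^k\mathbf 1]_t$ is the probability that this walk has length at least $k$. Hence, for $\lambda\ge1$,
$$\mathbb E\|A^k\|_F^2\le\mathbb E\,\mathbf 1^\top A^k\mathbf 1\le\lambda^{-k}p_T(\lambda)\le\lambda^{-k}(eT)^\lambda.\tag{9}$$
If $D\ge k$, then $\mathbf 1^\top A^k\mathbf 1\ge m^{-k}$. Taking $\lambda=em$ gives $\Pr(D\ge k)\le e^{-k}(eT)^{em}$, so $\mathbb E[D\log(DL)]=O(L\log L)$. By Theorem 1 and Lemma 2, the quantities $\mathbb E\mathcal R$, $\mathbb E\Phi$ and $\mathbb E\log\Delta(g)$ therefore agree up to $o(L^2)$.

The inequalities of Hadamard and Jensen bound the last of these by $\sum_k\log(1+\mathbb E\|A^k\|_F^2)$. By (9) and the computation of Appendix C with $\gamma=1$, this is at most $c_1L^2+O(L)$.

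**The bound $5/32$.** Keep $x=e_1$. By (8), $\sigma_t/p_t$ is a martingale, analogous to the profile martingale of random trees [11]. Locally uniformly on $|w-1|<1$,
$$p_t(w)=\frac{t^w(1+O(1/t))}{\Gamma(1+w)},\qquad\mathbb E|f_t(w)|^2\le\mathbb Ef_t(|w|^2)=O(t^{|w|^2-1}).$$
The martingale increments thus have second moment $O(t^{|w-1|^2-2})$, which is summable. The martingale converges almost surely and in mean square in the Bergman space of each smaller disc. Let $W(w)$ be its limit divided by $\Gamma(1+w)$. This function is analytic, and $W(1)=1$ because $\sigma_t(1)=t$.

Fix $\delta\in(0,1/8]$ and a closed subarc $J$ of $\{|w|=1,\ \operatorname{Re}w>1/2\}$. It lies in $|w-1|<1$, so $W$ has finitely many zeros on it. Summing the increment variances after time $t$ gives $\mathbb E|\sigma_t-Wt^w|^2=O(t)$ uniformly on $J$.

Let $z=e^{\delta(w-1/2)}$, $n=\lfloor L/\delta\rfloor$, and $t_i=\lceil e^{\delta i}\rceil$ for $0\le i<n$. On $J$,
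$$Wz^i=e^{-\delta i/2}\sigma_{t_i}+\varepsilon_i,\qquad\mathbb E\|\varepsilon_i\|^2_{L^2(J)}=O(1).$$
By the Cauchy–Schwarz inequality, $[\sigma_t]\preceq tG_T$, so $\sum_ie^{-\delta i}[\sigma_{t_i}]\preceq2nG_T$. Restricting to $J$ and using $\Delta(e_1)\le e^\Phi$ from Lemma 2(a), we get
$$\operatorname{ld}\sum_{i<n}[Wz^i1_J]\le\Phi+\log2+(D+1)\log(4n)+2\sum_{i<n}\|\varepsilon_i\|^2 .$$
Lemma 3(a) and Fatou's lemma give $\underline c(m)\ge\delta^{-2}\log\operatorname{cap}E_J$. Let $J$ exhaust the open arc and then let $\delta\to0$. Lemma 3(b) gives $\underline c(m)\ge5/32$.

**The limit in $m$.** Fix $\delta\in(0,1/8]$ and $m\ge\delta^{-4}$. Put $a=m^{1/4}$ and $\kappa=m^{-1/2}$. Now take $x=g$, and let $\bar G_t=\mathbb EG_t$ and $\bar U_t=\mathbb E\,\sigma_t\sigma_t^*$. By concavity, it suffices to bound $\operatorname{ld}\bar G_T$.

*Step 1: second moments.* Let $\mathcal M_q$ be conjugation by the operator of multiplication by $q$, so that $\mathcal M_q[f]=[qf]$. Given the past, $f_{t+1}$ has mean $w\sigma_t/t$. Its expected conditional covariance is at most $Q_t=[1]+(mt)^{-1}\mathcal M_w\bar G_t$. Starting from $\bar G_1=\bar U_1=[1]$, we obtain
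$$\bar G_{t+1}\preceq\bar G_t+Q_t+t^{-2}\mathcal M_w\bar U_t,\qquad\bar U_{t+1}\preceq\mathcal M_{1+w/t}\bar U_t+Q_t.\tag{10}$$

Call the functions
$$q(w)=(w/a)^j\prod_{s\in S}\frac{1+w/s}{\sqrt{1+1/s}},\qquad j\ge0,\quad S\subseteq\{1,\dots,t-1\},$$
the *atoms* at time $t$. An operator has *mass* $M$ if it is dominated by a nonnegative combination of such $[q]$ with total weight at most $M$. The maps $\mathcal M_w$ and $\mathcal M_{1+w/t}$ multiply mass by $a^2$ and $1+1/t$, respectively.

Let $y_1=1/\kappa$ and $y_{t+1}=(1+2\kappa/t+a^2/t^2)y_t$. If $\bar G_t$ and $\bar U_t$ have mass $ty_t$, then $Q_t$ has mass $1+\kappa y_t\le2\kappa y_t$. By (10), $\bar G_{t+1}$ and $\bar U_{t+1}$ then have mass $(t+1)y_{t+1}$. By induction, $\bar U_t$ has mass $O(t^{1+2\kappa})$.

The operator $X=\sum_{j\ge0}m^{-j}[w^j]$ satisfies $X=[1]+m^{-1}\mathcal M_wX$. Hence (10) gives $\bar G_t\preceq tX+G'_t$, where $G'_1=0$ and
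$$G'_{t+1}=G'_t+(mt)^{-1}\mathcal M_wG'_t+t^{-2}\mathcal M_w\bar U_t .$$
It follows that $G'_T$ has mass $O(T^{3\kappa})$.

*Step 2: atoms are nearly polynomials in $z$.* For an atom at time $T$, let $i=\lfloor\delta^{-1}\sum_{s\in S}1/s\rfloor\le(L+1)/\delta$, and write $q=z^iF$. Since $|(1+y)e^{-y}|\le e^{|y|^2/2}$ and $a\ge1/\delta$, the function $F$ is bounded on $|w|\le1/\delta$ by a constant depending only on $\delta$.

The map $w=1/2+\delta^{-1}\log z$ sends $|z-1|\le1/2$ into that disc. Cauchy's estimate gives $F=\sum_lF_l(z-1)^l$ with $|F_l|=O(2^l)$. On $|w|=1$, we have $|z-1|\le2\delta$ and $|z^i|=O(\sqrt T)$.

Truncate the series at $l=\lceil\eta L\rceil$, where $\eta=2/\log(1/(4\delta))$. Then $q$ is within $O(T^{-3/2})$ of a polynomial in $z$. Its degree is below $n=(1/\delta+\eta)L+O(1)$, and its coefficient vector has norm $O(4^{\eta L})$. Applying the Cauchy–Schwarz inequality and summing over atoms gives, for large $T$,
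$$G'_T\preceq T^{3(\kappa+\eta)}\sum_{i<n}[z^i]+Y,\qquad Y\succeq0,\quad\operatorname{tr}Y=O(1).$$

*Step 3: the determinant.* By (9) with $\lambda=e$, the diagonal entries of $\bar G_T$ with $k\ge3L$ sum to $O(1)$. By Fischer's inequality, we may compress to $k<3L$ at a cost of $O(1)$. Therefore
$$\operatorname{ld}\bar G_T\le\operatorname{ld}(TX)+9(\kappa+\eta)L^2+\operatorname{ld}\sum_{i<n}[z^i]+O(L).$$
Here $\operatorname{ld}(TX)=L^2/(2\log m)+O(L)$. By Lemma 3(a),
$$\overline c(m)\le\frac1{2\log m}+9(\kappa+\eta)+(1/\delta+\eta)^2\log\operatorname{cap}E .$$
Let $m\to\infty$ and then $\delta\to0$. By Lemma 3(b), the right side tends to $5/32$. ∎

## Appendix E: Relevant Derivations

**Lemma 1.** *If $r=x-Z(x)h$, then*
$$(1-\|h\|_1)_+^{2D}\,\Delta(r)\le\Delta(x)\le(1+\|h\|_1)^{2D}\Delta(r).$$

*Proof.* We have $A^kr=A^kx-\sum_jh_jA^{k+j}x$ and $A^{D+1}=0$. Thus $Z(r)=Z(x)B$ with $B=I-\sum_jh_jN^j$, where $N$ is the $D\times D$ lower shift. Since $\det B=1$,
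$$\Delta(x)=\det\big(B^\top B+Z(r)^\top Z(r)\big).$$
The claim follows because $B-I$ has operator norm at most $\|h\|_1$. ∎

**Lemma 2.** *(a) We have $P_i(x)^2\le e^\Phi\pi_i\|\Pi_ix\|^{2k_i}$. In particular, $\Delta(e_1)\le e^\Phi$. Also, $\Phi\le3DL$.*

*(b) Let $0<\tau\le1$ and $\theta=\tau/(6D^7L)$. Let $b$ be independent of $g$. Let $\zeta$ depend arbitrarily on both, with $\mathbb E\zeta\zeta^\top\preceq\theta^2I/(D^2L)$. With probability at least $1-4/L$,*
$$\Delta(b+\tau g+\zeta)\ge\theta^{2D}e^\Phi/8 .$$
*In particular, $0\le\Phi-\mathbb E\log\Delta(g)\le CD\log(DL)$.*

*Proof.* (a) Fix a minor $P=P_i$ of size $k$ and work in the range of $\Pi_i$, of dimension at most $D^2$. Write $P(y)=\langle\Theta,y^{\otimes k}\rangle$ with $\Theta$ a symmetric tensor. Projection onto the Hermite polynomials of degree $k$ and the Cauchy–Schwarz inequality give
$$k!\,\|\Theta\|^2\le\mathbb EP(g)^2\le\|\Theta\|^2\,\mathbb E\|\Pi_ig\|^{2k}\le(3D^2)^k\|\Theta\|^2.\tag{11}$$
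The first claim follows from $|P(y)|\le\|\Theta\|\|y\|^k$. By Hadamard's inequality, $e^\Phi\le\mathbb E(1+T\|g\|^2)^D\le(1+3T^2)^D\le T^{3D}$.

(b) We prove a crude version of the slow growth of derivatives due to Kelley and Meka [12, Lemma 1.6]. Condition on $b$ and put $y=\Pi_i(b+\tau g)$.

A univariate polynomial $q$ of degree at most $D$ has $|q'|>\lambda|q|$ only within distance $D/\lambda$ of a complex root. A Gaussian of variance $\tau^2$ falls there with probability at most $D^2/(\lambda\tau)$.

Now let $Q$ be a tensor-valued polynomial of degree at most $D$. If $\|\partial_lQ(y)\|>\lambda\|Q(y)\|$, an independent standard Gaussian tensor $\Xi$ satisfies $|\langle\Xi,\partial_lQ(y)\rangle|>\lambda|\langle\Xi,Q(y)\rangle|$ with probability at least $1/2$. Indeed, the sum and difference of $\langle\Xi,\partial_lQ(y)\rangle$ and $\lambda\langle\Xi,Q(y)\rangle$ are positively correlated centred Gaussians. Hence
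$$\Pr\big(\|\partial_lQ(y)\|>\lambda\|Q(y)\|\big)\le2D^2/(\lambda\tau).$$

Take $\lambda=2D^5L/\tau$, and apply this to $Q=\nabla^jP$ for all $j<k$ and all coordinates $l$. Except with probability $1/L$,
$$\|\nabla^jP(y)\|\le(\lambda D)^j|P(y)|\qquad\text{for all }j\le k.$$
Note that $\theta=1/(3\lambda D^2)$. The case $j=k$ and (11) give $P(y)^2\ge\theta^{2D}e^\Phi\pi_i$.

By Markov's inequality, $\|\Pi_i\zeta\|\le\theta$ except with probability $1/L$. Taylor's formula then gives
$$|P(y+\Pi_i\zeta)-P(y)|\le(e^{1/3}-1)|P(y)|\le|P(y)|/2 .$$
Thus each index $i$ satisfies $P_i(b+\tau g+\zeta)^2\ge\theta^{2D}e^\Phi\pi_i/4$ except with probability $2/L$. The failing indices have $\pi$-weight above $1/2$ with probability at most $4/L$. Summing over the other indices proves the bound.

The last claim follows by taking $b=\zeta=0$ and $\tau=1$, and using $\Delta\ge1$, $\Phi\le3DL$, and Jensen's inequality. ∎

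**Lemma 3.** *Let $0<\delta\le1/8$ and $z(w)=e^{\delta(w-1/2)}$. Let $J$ be the unit circle or a closed subarc of $\{|w|=1,\ \operatorname{Re}w>1/2\}$. Let $E_J$ be the union of the unit circle and $z(J)$, and write $E$ when $J$ is the whole circle. Let $\operatorname{cap}$ denote logarithmic capacity.*

*(a) If $W$ is continuous on $J$ with finitely many zeros, then*
$$\operatorname{ld}\sum_{i<n}[Wz^i1_J]=n^2\big(\log\operatorname{cap}E_J+o(1)\big).$$

*(b) As the subarcs exhaust the open arc, $\operatorname{cap}E_J\to\operatorname{cap}E$. As $\delta\to0$,*
$$\log\operatorname{cap}E=\tfrac5{32}\,\delta^2\,(1+O(\delta^2)).$$

*Proof.* (a) Let $\omega$ be normalized arc length on the unit circle plus the image under $z$ of $|W|^21_J\,|dw|/2\pi$. The determinant in question is the Gram determinant of $1,z,\dots,z^{n-1}$ in $L^2(\omega)$. It equals the product of the squared norms of the first $n$ monic orthogonal polynomials.

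We use the Erdős–Turán criterion [13, Thm. 4.1.1]. If a measure has positive density almost everywhere with respect to the equilibrium measure of its support, then the $i$th root of the $i$th monic norm tends to the capacity of the support. This applies because $E_J$ is a finite union of analytic arcs, on which $\omega$ has positive density almost everywhere. Summing the logarithms of the squared norms proves (a).

(b) Capacity is continuous under increasing unions and is unchanged by filling bounded holes. This gives the first claim. The second is an instance of the known relation between logarithmic and half-plane capacity (cf. [14]), which we verify directly.

Put $\zeta=w-1/2$ and $\Omega=\{\operatorname{Re}\zeta>0,\ |\zeta+1/2|>1\}$. The map $\zeta\mapsto\arctan(\sqrt3/(2\zeta))$ sends $\Omega$ conformally onto the strip with real part in $(0,\pi/3)$. Hence
$$\psi(\zeta)=\frac{3\sqrt3}4\cot\Big(\frac32\arctan\frac{\sqrt3}{2\zeta}\Big)=\zeta-\frac5{16\zeta}+O(\zeta^{-3})$$
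maps $\Omega$ onto the right half-plane. The function $u=\operatorname{Re}(\zeta-\psi)$ is bounded and harmonic in $\Omega$, and it equals $\operatorname{Re}\zeta$ on $\partial\Omega$. The expansion of $\psi$ is odd with real coefficients, so at infinity
$$u(\zeta)=\frac{\operatorname{Re}\zeta}{|\zeta|^2}\Big(\frac5{16}+O(|\zeta|^{-2})\Big).$$

Consequently, $\delta\sum_{j\in\mathbb Z}u(\zeta+2\pi\mathrm ij/\delta)$ is a bounded harmonic function of $z=e^{\delta\zeta}$ on the unbounded component of $\mathbb C\setminus E$. Its boundary values are $(1+O(\delta^2))\log|z|$. By a Riemann sum, its value at infinity is
$$\delta\cdot\frac{\delta}{2\pi}\cdot\frac{5\pi}{16}=\frac{5\delta^2}{32}.$$
The difference between $\log|z|$ and the Green function with pole at infinity is also bounded and harmonic there. It has boundary values $\log|z|\ge0$ and value $\log\operatorname{cap}E$ at infinity. The maximum principle completes the proof. ∎

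## References

[1] B. Das and E. Isufi, "Online graph filtering over expanding graphs," arXiv:2409.07204, 2024.

[2] B. Das and E. Isufi, "Online filtering over expanding graphs," in *Asilomar Conference on Signals, Systems, and Computers*, 2022, arXiv:2301.06898.

[3] Z. Gao, B. Das, and E. Isufi, "Stochastic sequential decision making over expanding networks with graph filtering," arXiv:2603.19501, 2026.

[4] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, no. 2, 2001.

[5] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

[6] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[7] A. C. Singer, S. S. Kozat, and M. Feder, "Universal linear least squares prediction: Upper and lower bounds," *IEEE Transactions on Information Theory*, vol. 48, no. 8, 2002.

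[8] V. Aggarwal, "Sharp minimax regret for infinite-memory logistic prediction," arXiv:2608.26515, 2026.

[9] D. Sénizergues, "Geometry of weighted recursive and affine preferential attachment trees," arXiv:1904.07115.

[10] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[11] B. Chauvin, M. Drmota, and J. Jabbour-Hattab, "The profile of binary search trees," *Annals of Applied Probability*, vol. 11, no. 4, 2001.

[12] Z. Kelley and R. Meka, "Random restrictions and PRGs for PTFs in Gaussian space," arXiv:2103.14134, 2021.

[13] H. Stahl and V. Totik, *General Orthogonal Polynomials*. Cambridge University Press, 1992.

[14] S. Rohde and C. Wong, "Half-plane capacity and conformal radius," *Proceedings of the American Mathematical Society*, vol. 142, 2014.
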